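\documentclass{article}

\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathsf{S}}
\newcommand{\Mg}{\mathsf{M}}
\newcommand{\Blk}{\mathcal{U}}

\title{Selective Retrieval in Sessa: Three Blocks Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform attention gives each of $t+1$ visible tokens the weight $1/(t+1)$, which neither singles out a source nor preserves its influence. Horbatko proved that Sessa, a gated decoder with attention in a feedback loop, can select one source with a margin of order at least $\ell^{k(1-\beta)-1}$ at lag $\ell$, uniformly in the horizon. That proof builds a network of $2k+11$ blocks through more than twenty lemmas and corollaries.
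We give a short, self-contained proof with three blocks, all with uniform attention. The first writes the harmonic numbers, the second exponentiates them, and the third uses the result as a gate on the selected token. The retrieval score has an explicit formula, and the theorem follows from one limit. The argument also bounds the margin on both sides and lowers the required width from seven to three.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A model that reads a long sequence must keep some early tokens influential while ignoring the rest. Self-attention \citep{vaswani2017} can do so by concentrating its weights. When the weights are spread out, the sensitivity of an output to any one input shrinks with the length of the context. Input--output Jacobians are a standard way to measure this loss \citep{barbero2024}.

\citet{horbatko2026} introduced the Sessa decoder and studied its memory through such Jacobians. The main result there is the \emph{flexible finite-horizon selective retrieval} theorem (Theorem~12). For $\beta\in(0,1)$ and $k\ge1$, it provides networks in which the influence of a chosen source exceeds the total influence of its competitors by at least $c_-(1+\ell)^{k(1-\beta)-1}$ at lag $\ell$. The constant $c_->0$ does not depend on the horizon.

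The original proof, which is the only one we know, occupies Appendix~K of that paper. It uses one block for a positional code, eight for an auxiliary power profile, two for a selector, and two for each of $k$ transport layers. A calculus of signal-preserving maps identifies the Jacobian with a product of kernels. The exponent is then obtained by counting paths through this product, and a second path estimate controls the competitors.

We let the signal move between positions only once, in the last block. Its Jacobian is then a gate, times $1/(t+1)$, times the derivative of a value. It remains to make the gate a power of $t+1$ and the derivative an indicator of the source. Both come from the behavior of the GELU activation at infinity.

Several ingredients have earlier sources. From \citet{horbatko2026} we take the positional code generated by uniform feedback on a constant input (Lemma~4.10), selection by a window on that code (Lemma~K.6), and the idea of offsetting dilution by a growing positional factor (Lemma~K.22). Recovery of position from causal attention was studied by \citet{haviv2022} and \citet{kazemnejad2023}, and multi-hop causal attention by \citet{fagnou2024}. Our exponential is the classical Gaussian tail limit, which follows from the asymptotics of Mills' ratio and is familiar in extreme value theory \citep{leadbetter1983}. That networks of fixed size reach new functions as their weights diverge is the subject of \citet{petersen2021}. No result from these works is assumed below.

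Our contributions are:
\begin{itemize}
\item \textbf{Proof.} We derive the retrieval theorem from the definition of a block, using two elementary limit lemmas and one differentiation (Corollary~\ref{cor:source}; Appendix~\ref{app:proofs}).
\item \textbf{Construction.} Depth three and width three suffice for every exponent, with all queries and keys equal to zero (Theorem~\ref{thm:main}).
\item \textbf{Profile.} The margin is bounded above and below by multiples of the prescribed power, with explicit constants that do not depend on the input radius.
\end{itemize}

\section{Background}
\label{sec:background}

\paragraph*{Notation.}
A sequence is $x=(x_0,\dots,x_{T-1})\in(\R^D)^T$. The $i$th coordinate of a token $z$ is $z^{(i)}$, and $e_i$ is the $i$th standard basis vector. We write $\mathcal X_R$ for the set of sequences with $\max_t\|x_t\|_2\le R$. The activation is the exact GELU $\sigma(z)=z\Phi(z)$ \citep{hendrycks2016}, where $\Phi$ and $\phi$ are the standard normal distribution function and density.

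\paragraph*{Scores and margins.}
Let $G:(\R^D)^T\to(\R^D)^T$ be differentiable. Given a source probe $c\in\R^D$ and target probes $\rho_t\in\R^D$, all of norm at most one, the \emph{transport score} and the \emph{selective margin} are
\[
\Sc_{t,\tau}(x):=\rho_t^\top\,\frac{\partial G(x)_t}{\partial x_\tau}\,c,
\qquad
\Mg_{t,\tau_*}(x):=\Sc_{t,\tau_*}(x)-\sum_{\substack{0\le\tau<t\\ \tau\ne\tau_*}}|\Sc_{t,\tau}(x)|.
\]
The derivative is that of the whole network, with nothing held fixed. The following is Definition~5 of \citet{horbatko2026}.

\begin{definition}[Profile realization]
\label{def:profile}
Let $\tau_{\max}\ge0$ be an integer and let $R<\infty$. For each $H\ge1$, let $\mathcal X_0^{(H)}\subset\mathcal X_R$ be a compact set of sequences of length $T_H:=\tau_{\max}+H+1$. A class of networks \emph{realizes the profile $\nu\in\R$} if there are constants $m_-,m_+,c_-\in(0,\infty)$ with the following property. For each $H\ge1$ and each $\tau_*\in\{0,\dots,\tau_{\max}\}$, some network in the class and some choice of probes satisfy
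\[
m_-\le\Mg_{\tau_*+1,\tau_*}(x)\le m_+,
\qquad
\Mg_{\tau_*+\ell,\tau_*}(x)\ge c_-(1+\ell)^\nu\quad(1\le\ell\le H)
\]
for all $x\in\mathcal X_0^{(H)}$.
\end{definition}

Thus the network may change with $(H,\tau_*)$, and the constants may not.

\section{Model Architecture}
\label{sec:model}

\subsection{Sessa block}

As in the original theorem, the normalization is the identity, and we call such networks \emph{LN-free}. With tokens written as rows, a block maps $u\in(\R^D)^T$ to $y\in(\R^D)^T$ by
\begin{align*}
(a_t,g_t)&=u_tW^{\mathrm{in}}+b^{\mathrm{in}}\in\R^D\times\R^D,
&\bar a_t&=\sigma(a_t),\\
v_t&=\bar a_tW_V\in\R^D,
&\gamma_t&=\tanh\bigl(\langle\bar a_t,w^\gamma\rangle+b^\gamma\bigr),\\
s_t&=\sum_{j\le t}\alpha^{\mathrm{fwd}}_{t,j}v_j+\gamma_t\sum_{j<t}\alpha^{\mathrm{fb}}_{t,j}s_j,
&y_t&=u_t+(s_t\odot g_t)W^{\mathrm{out}}+b^{\mathrm{out}}.
\end{align*}
The forward weights $\alpha^{\mathrm{fwd}}_{t,\cdot}$ are a softmax over $j\le t$, and the feedback weights $\alpha^{\mathrm{fb}}_{t,\cdot}$ are a softmax over $j<t$. In each branch the logit is a scaled inner product of a query linear in $\bar a_t$ and a key linear in $\bar a_j$. The forward branch first applies rotary position embeddings to both. A network is a composition of blocks.

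\subsection{Uniform blocks}

If the query and key matrices vanish, then so do the logits. Hence $\alpha^{\mathrm{fwd}}_{t,j}=1/(t+1)$ and $\alpha^{\mathrm{fb}}_{t,j}=1/t$ for every input. We use only the following blocks of this kind.

Let $D\ge2$ and $\gamma\in(-1,1)$. Let $g,A_1,A_2:\R^D\to\R$ be affine, and put $v=\lambda_1\,\sigma\circ A_1+\lambda_2\,\sigma\circ A_2$ with $\lambda_1,\lambda_2\in\R$. The \emph{uniform block} $\Blk_i[v,g,\gamma]$ is the map
\begin{equation}
\label{eq:block}
y_t=u_t+g(u_t)\,s_t\,e_i,
\qquad
s_t=\frac1{t+1}\sum_{j\le t}v(u_j)+\frac\gamma t\sum_{j<t}s_j,
\end{equation}
where the last term is absent at $t=0$. To obtain it as a Sessa block, place $A_1,A_2$ in the first two coordinates of $a_t$, and place $g$ in the first coordinate of $g_t$. Take $(\lambda_1,\lambda_2,0,\dots,0)$ as the first column of $W_V$ and $e_i$ as the first row of $W^{\mathrm{out}}$. Set $b^\gamma=\operatorname{artanh}\gamma$, and set all other parameters to zero. The constant $v\equiv1=\sigma(1)/\sigma(1)$ is an admissible value.

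\section{Theory}
\label{sec:theory}

\subsection{Two-sided retrieval with three blocks}

Definition~\ref{def:profile} lets the target probe vary with $t$, and it bounds the margin from above only at lag one. We prove a statement that uses neither freedom, so that the power law is the true order of the network's sensitivity in one fixed channel.

\begin{theorem}[Three-block selective retrieval]
\label{thm:main}
Let $D\ge3$, $\nu\ge-1$ and $\tau_{\max}\ge0$, and set
\[
\kappa:=(1+\tau_{\max})^{|\nu|},
\qquad
c_-:=\frac1{2(\nu+2)\kappa},
\qquad
c_+:=2e^{\nu+1}\kappa.
\]
For every $R\ge0$, $H\ge1$ and $\tau_*\in\{0,\dots,\tau_{\max}\}$, there is a composition of three uniform blocks on $(\R^D)^{T_H}$ whose margin, with all probes equal to $e_1$, satisfies
\[
c_-(1+\ell)^\nu\le\Mg_{\tau_*+\ell,\tau_*}(x)\le c_+(1+\ell)^\nu
\qquad(1\le\ell\le H,\ x\in\mathcal X_R).
\]
\end{theorem}

\begin{proof}[Proof sketch]
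The network is $S\circ Q\circ P$ and has one large parameter $L$. The block $P$ uses feedback gain $1-1/L$ to write a code that tends to the harmonic number $h_t=\log(t+1)+O(1)$. The block $Q$ exponentiates this code with one GELU unit and averages, which gives $r_t\asymp(t+1)^{\nu+1}$. Neither block reads or changes the first coordinate. The block $S$ has gate $r_t$, and the derivative of its value in the first coordinate tends to the indicator of position $\tau_*$. The margin is therefore $r_t/(t+1)+o(1)$ as $L\to\infty$. The complete proof is in Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Flexible finite-horizon selective retrieval}

\begin{corollary}[Theorem~12 of \citealp{horbatko2026}, stated there for $D\ge7$]
\label{cor:source}
Let $D\ge3$, $\beta\in(0,1)$, $k\ge1$ and $\tau_{\max}\ge0$. On every family of input sets as in Definition~\ref{def:profile}, LN-free Sessa networks of depth three realize the profile
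\[
\nu_k(\beta)=k(1-\beta)-1,
\]
with constants depending only on $(k,\beta,\tau_{\max})$. The profile is decaying, frozen or increasing according as $\nu_k(\beta)$ is negative, zero or positive.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\nu=\nu_k(\beta)>-1$, and take $m_\pm:=2^\nu c_\pm$.
\end{proof}

\paragraph*{Consequence.}
Depth need not grow with the exponent. The parameters $k$ and $\beta$ enter the construction only through the scalar $\nu+1$ in the second block and through the choice of $L$.

\section{Discussion}
\label{sec:discussion}

Two choices account for the brevity of the proof. First, the signal enters only the last block, so there are no kernels to compose and no paths to count. Second, the limit is taken at a fixed horizon, where there are finitely many competitors and each has a score tending to zero. The constants are read from the limiting profile, which does not involve the horizon, so no rate of convergence is needed.

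The weights depend on $H$ and $R$, as Definition~\ref{def:profile} permits. They are large: one of them has order $e^{L^2/2}$. The original construction also has weights that diverge with $H$ and a feedback gain that tends to one. Both results concern what the architecture can represent, and neither theorem bounds the weights.

In our network, feedback only supplies absolute position, and the gate overcomes dilution. This is consistent with the impossibility result for diffuse Transformers and Mamba in \citet[Proposition~13]{horbatko2026}. That result assumes layerwise Jacobian envelopes uniform in $H$, which for Transformers are $O(1/(t+1))$ off the diagonal. Definition~\ref{def:profile} imposes no such envelope on Sessa, and both constructions multiply the signal by a factor that grows with position.

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:theory}}
\label{app:proofs}

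\subsection{Auxiliary lemmas}

Write $h_t:=\sum_{i=1}^t1/i$, with $h_0=0$.

\begin{lemma}[Harmonic positional code]
\label{lem:harmonic}
Let $s_0(\gamma)=1$ and $s_t(\gamma)=1+\frac\gamma t\sum_{j<t}s_j(\gamma)$ for $t\ge1$. Then $s_t(\gamma)\to1+h_t$ as $\gamma\to1$.
\end{lemma}

\begin{proof}
Each $s_t$ is a polynomial in $\gamma$, so it suffices to evaluate it at $\gamma=1$. There $ts_t=t+\sum_{j<t}s_j$ for all $t\ge0$. Subtracting consecutive identities gives $(t+1)(s_{t+1}-s_t)=1$.
\end{proof}

\begin{lemma}[GELU at infinity]
\label{lem:gelu}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item $\sigma'(z)$ tends to $0$ as $z\to-\infty$ and to $1$ as $z\to+\infty$.
\item $E_L(q):=\sigma(-L+q/L)/\sigma(-L)$ tends to $e^q$ as $L\to\infty$, uniformly for $q$ in bounded sets.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from $\sigma'(z)=\Phi(z)+z\phi(z)$. For (ii), l'H\^opital's rule gives $\Phi(-z)\sim\phi(z)/z$ as $z\to+\infty$, that is, $\sigma(-z)\sim-\phi(z)$. Hence, uniformly for bounded $q$,
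\[
E_L(q)\sim\frac{\phi(L-q/L)}{\phi(L)}=e^{q-q^2/(2L^2)}\to e^q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $R$, $H$ and $\tau_*$. Put $T:=T_H$, $\mu:=\nu+1\ge0$ and $\theta_\pm:=h_{\tau_*}\pm1/T$. Consecutive terms of $h_0<\dots<h_{T-1}$ differ by more than $1/T$, so $h_{\tau_*}$ is the only one in $[\theta_-,\theta_+]$.

\textbf{Composite architecture.}
For $L\ge1$, define functions of a token $z$ by
\begin{gather*}
p(z):=z^{(2)}/L-1,\qquad r(z):=z^{(3)}/L,\\
v(z):=\sigma\bigl(z^{(1)}+L(p(z)-\theta_-)\bigr)-\sigma\bigl(z^{(1)}+L(p(z)-\theta_+)\bigr).
\end{gather*}
Let $G:=S\circ Q\circ P$, where
\[
P:=\Blk_2[\,1,\ L,\ 1-1/L\,],
\qquad
Q:=\Blk_3[\,E_L(\mu p),\ L,\ 0\,],
\qquad
S:=\Blk_1[\,v,\ r,\ 0\,].
\]
Each value uses at most two GELU units and each gate is affine, so these are uniform blocks. All limits below are taken as $L\to\infty$ with $T$ fixed, and they are uniform in $x\in\mathcal X_R$.

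\textbf{Step 1: compute the position and the gate.}
Let $p_t$ and $r_t$ be the values of $p$ and $r$ at the token $Q(P(x))_t$. The block $P$ changes only coordinate $2$, and $Q$ changes only coordinate $3$. By \eqref{eq:block}, Lemma~\ref{lem:harmonic} and Lemma~\ref{lem:gelu}(ii),
\begin{align*}
p_t&=\frac{x_t^{(2)}}L+s_t(1-1/L)-1\ \longrightarrow\ h_t,\\
r_t&=\frac{x_t^{(3)}}L+\frac1{t+1}\sum_{j\le t}E_L(\mu p_j)\ \longrightarrow\ b_t:=\frac1{t+1}\sum_{j\le t}e^{\mu h_j}.
\end{align*}
We have $\log(j+1)\le h_j\le1+\log(j+1)$, and $\sum_{j\le t}(j+1)^\mu$ lies between $\int_0^{t+1}\xi^\mu\,d\xi$ and $(t+1)^{\mu+1}$. Therefore
\begin{equation}
\label{eq:power}
\frac{(t+1)^\nu}{\nu+2}\le\frac{b_t}{t+1}\le e^{\nu+1}(t+1)^\nu.
\end{equation}

\textbf{Step 2: differentiate.}
For every $x\in(\R^D)^T$, the first output coordinate is
\[
G(x)_t^{(1)}=x_t^{(1)}+\frac{r_t}{t+1}\sum_{j\le t}
\Bigl[\sigma\bigl(x_j^{(1)}+L(p_j-\theta_-)\bigr)-\sigma\bigl(x_j^{(1)}+L(p_j-\theta_+)\bigr)\Bigr].
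\]
By the formulas in Step~1, neither $p_j$ nor $r_t$ depends on the first coordinate of any input token. With all probes equal to $e_1$, the score for $\tau<t$ is therefore exactly
\[
\Sc_{t,\tau}(x)=\frac{r_t}{t+1}
\Bigl[\sigma'\bigl(x_\tau^{(1)}+L(p_\tau-\theta_-)\bigr)-\sigma'\bigl(x_\tau^{(1)}+L(p_\tau-\theta_+)\bigr)\Bigr].
\]
Here $|x_\tau^{(1)}|\le R$ and $p_\tau-\theta_\pm\to h_\tau-\theta_\pm\ne0$. By Lemma~\ref{lem:gelu}(i), the bracket tends to $0-0$ if $\tau<\tau_*$, to $1-0$ if $\tau=\tau_*$, and to $1-1$ if $\tau>\tau_*$. There are fewer than $T$ competitors, so
\begin{equation}
\label{eq:limit}
\Mg_{t,\tau_*}(x)\longrightarrow\frac{b_t}{t+1}\qquad(\tau_*<t<T).
\end{equation}

\textbf{Step 3: fix $L$.}
The finitely many limits in \eqref{eq:limit} are positive. Choose $L$ so large that each of these margins is within a factor of two of its limit on all of $\mathcal X_R$. For $t=\tau_*+\ell$ with $1\le\ell\le H$, we have $1+\ell\le t+1\le(1+\tau_{\max})(1+\ell)$. Hence $(t+1)^\nu$ is within a factor $\kappa$ of $(1+\ell)^\nu$, and \eqref{eq:power} gives
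\[
\frac{(1+\ell)^\nu}{2(\nu+2)\kappa}\le\Mg_{\tau_*+\ell,\tau_*}(x)\le2e^{\nu+1}\kappa\,(1+\ell)^\nu.\qedhere
\]
\end{proof}

\begin{remark}[Two blocks give the one-sided bound]
The block $Q$ is needed only to match the power from above. For Definition~\ref{def:profile} alone, omit $Q$ and give $S$ the affine gate $\tau_*+2+T^{2+|\nu|}(p-h_{\tau_*+1})$. Step~2 then shows that the margin at $t=\tau_*+\ell$ tends to
\[
\frac{\tau_*+2+T^{2+|\nu|}(h_t-h_{\tau_*+1})}{t+1}.
\]
This equals $1$ for $\ell=1$ and is at least $T^{|\nu|}\ge(1+\ell)^\nu$ for $2\le\ell\le H$. So two blocks of width $D\ge2$ satisfy Definition~\ref{def:profile} for every real $\nu$, with $m_-=\frac12$, $m_+=2$ and $c_-=2^{-1-|\nu|}$.
\end{remark}

\end{document}
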